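\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\frR}{\mathfrak{R}}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
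\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\reset}{reset}
\DeclareMathOperator{\re}{Re}

\title{On the universality of the faces of\\ the closed completely positive semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the closure $\calQ^n$ of the cone of $n\times n$ completely positive semidefinite matrices, which has dimension $T_n=\frac{n(n+1)}{2}$.
We prove that, for an absolute constant $n_0$, \emph{every} pointed closed convex cone of dimension at most $T_{n-n_0}$ is linearly isomorphic to an exposed face of $\calQ^n$.
This range is optimal up to the value of $n_0$.
We deduce that the worst-case singularity degree over $\calQ^n$ is $T_n-\Theta(n)$, and that, for a fixed order $n$, error bounds over $\calQ^n$ can be worse than any prescribed function.
The same construction shows that every nonempty compact convex set of dimension $d$ is affinely isomorphic to the set of quantum maximizers of a Bell functional with $\sqrt{2d}+O(1)$ binary measurements per party.
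\end{abstract}

\section{Introduction}\label{sec:intro}
A matrix is \emph{completely positive semidefinite} if it is the Gram matrix of positive semidefinite matrices of some size.
Laurent and Piovesan~\cite{LP2015} introduced the cone of these matrices as a noncommutative counterpart of the completely positive cone.
It turns quantum graph parameters and quantum correlations into objects of linear conic optimization~\cite{BLP2017,SV2017}.
The cone is not closed when the order $n$ is large~\cite{DPP2019,Slofstra2019}, and we work with its closure $\calQ^n$.
This closure lies between the completely positive cone and the doubly nonnegative cone, and has dimension $T_n\coloneqq\frac{n(n+1)}{2}$.

Our subject is the facial structure of $\calQ^n$.
Nishijima~\cite{Nishijima2023} proved that every closed convex cone in this sandwich, and $\calQ^n$ in particular, has a chain of $T_n+1$ faces and, for $n\ge2$, distance to polyhedrality $T_n-2$.
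Thus every dimension occurs among the faces of $\calQ^n$, and the bound of Louren\c{c}o, Muramatsu, and Tsuchiya~\cite{LMT2018} on the \emph{singularity degree} becomes $T_n-1$.
For the doubly nonnegative cone the singularity degree is at most $n$~\cite{LMT2018}, and Nishijima asked whether the bound is tight for the other cones.
Further information comes from quantum correlation sets, which are projections of sections of $\calQ^n$.
Tsirelson~\cite[Problem~2.10]{Tsirelson1993} asked whether these sets have a simple description.
Goh et al.~\cite{Goh2018} exhibited flat and nonexposed parts of their boundaries, Fu, Miller, and Slofstra~\cite{FMS2021} proved that membership is undecidable in a fixed scenario, and Gao, Ji, and Liu~\cite{GJL2026} proved that they are not semialgebraic in general.
These results rule out particular kinds of descriptions, but they do not say which convex sets occur as faces.

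We show that all of them do.
There is an absolute constant $n_0$ such that every pointed closed convex cone of dimension at most $T_{n-n_0}$ is linearly isomorphic to an exposed face of $\calQ^n$ (Theorem~\ref{thm:main}).
No semialgebraicity or computability is assumed.
Since every face of $\calQ^n$ is pointed and closed, this determines the isomorphism types of the faces in all but the top $O(n)$ of the $T_n$ dimensions.
A loss of order $n$ is unavoidable (Corollary~\ref{cor:optimal}).

Two consequences concern the questions that motivated~\cite{Nishijima2023}.
First, the worst-case singularity degree over $\calQ^n$ is $T_n-\Theta(n)$ (Corollary~\ref{cor:sd}).
For this cone, the bound $T_n-1$ is therefore asymptotically tight, although it is not attained for any $n\ge4$.
Second, for every fixed $n\ge n_0+2$, no single function yields error bounds for all feasibility problems over $\calQ^n$, even with constants depending on the problem (Corollary~\ref{cor:eb}).
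In contrast, H\"{o}lder error bounds hold over the positive semidefinite and doubly nonnegative cones~\cite{Lourenco2021,Sturm2000}.

Universality also holds for quantum correlations.
Every nonempty compact convex set is an exposed face of a quantum correlation set with binary outcomes, and the number of measurements depends only on its dimension (Theorem~\ref{thm:bell}).
The search for universal convex sets goes back to a problem of Mazur (see~\cite{Klee1960}), and Grz\k{a}\'{s}lewicz~\cite{Grzaslewicz1981} constructed a compact convex set in $\R^{d+2}$ having a copy of every compact convex subset of $\R^d$ among its sections.
That set was designed for the purpose.
We are not aware of an earlier result of this type for $\calQ^n$ or for quantum correlations.

The proof stores an arbitrary convex set in the digits of finitely many real numbers, and reads them with a bounded number of equalities in distribution.
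The use of real constants as infinite memory is familiar from analog computation~\cite{SS1994} and from the universality of finitely forcible graph limits~\cite{CKM2018}.
We express the equalities by unitary conjugations and then by linear relations among projections.
Such relations, studied in~\cite{KRS2002}, were brought to quantum correlations in~\cite{DPP2019}, and block-matrix encodings by projections are classical~\cite{OS1999}.
The main difficulty is to obtain the given cone as a face itself, and not merely as a projection of a face.
For this, every auxiliary inner product must be a linear function of the encoded point.
To reach dimension $T_n-O(n)$, we combine the neighborliness of cyclic polytopes~\cite{Gale1963} with the matrices $\bm{E}_{ij}$ that separate the faces of the chain in~\cite{Nishijima2023}.

Section~\ref{sec:prelim} fixes notation and collects two lemmas.
Sections~\ref{sec:comm} and~\ref{sec:noncomm} encode a convex set by probability measures and by projections, respectively.
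Sections~\ref{sec:cpsd} and~\ref{sec:bell} contain the main results, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}
We write real matrices in boldface.
The space $\calS^n$ of real symmetric $n\times n$ matrices carries the trace inner product.
With $\bm{e}_i$ the $i$th unit vector, put $\bm{J}_i\coloneqq\bm{e}_i\bm{e}_i^\top$ and $\bm{E}_{ij}\coloneqq(\bm{e}_i+\bm{e}_j)(\bm{e}_i+\bm{e}_j)^\top$.
The matrices $\bm{E}_{ij}$ with $i\le j$ form a basis of $\calS^n$.
Let $\Delta^d\coloneqq\{w\in\R_+^d\mid\sum_kw_k=1\}$.

Let $\CP^n$ be the cone of Gram matrices of $n$ nonnegative vectors, and $\DNN^n$ the cone of entrywise nonnegative positive semidefinite matrices.
Define
\begin{equation*}
\calQ^n\coloneqq\operatorname{cl}\{(\langle\bm{A}_i,\bm{A}_j\rangle)_{i,j=1}^n\mid k\ge1,\ \bm{A}_1,\dots,\bm{A}_n\in\calS^k\text{ positive semidefinite}\}.
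\end{equation*}
Allowing complex Hermitian matrices gives the same set, as one sees by passing to real matrices of twice the size.
The set $\calQ^n$ is a closed convex cone with $\CP^n\subseteq\calQ^n\subseteq\DNN^n$.
It is \emph{scaling invariant}, that is, invariant under $\bm{X}\mapsto\bm{D}\bm{X}\bm{D}$ for every nonnegative diagonal matrix $\bm{D}$.

Let $\calK$ be a closed convex cone with dual cone $\calK^*$.
It is \emph{pointed} if it contains no line.
A nonempty convex subcone $\calF$ is a \emph{face} if two elements of $\calK$ lie in $\calF$ whenever their sum does.
In that case $\calK\cap\spn\calF=\calF$.
A face is \emph{exposed} if it equals $\calK\cap\bm{Z}^\perp$ for some $\bm{Z}\in\calK^*$.
For an affine subspace $\calL$ that meets $\calK$, a \emph{facial reduction sequence} is a sequence
\begin{equation}
\calF_0=\calK,\qquad\calF_j=\calF_{j-1}\cap\bm{Z}_j^\perp,\quad\bm{Z}_j\in\calF_{j-1}^*\cap\calL^\perp\quad(j=1,\dots,s)\label{eq:fr}
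\end{equation}
such that $\calL$ meets the relative interior of $\calF_s$.
Then $\calF_s$ is the smallest face containing $\calK\cap\calL$.
The least possible $s$ is the \emph{singularity degree} of $(\calK,\calL)$, and $\sd(\calK)$ denotes its maximum over $\calL$.

A \emph{tracial algebra} $(M,\tau)$ is a unital $C^*$-algebra with a faithful tracial state.
The \emph{Gram matrix} of self-adjoint elements $a_i\in M$ is $(\tau(a_ia_j))_{i,j}$.
The \emph{law} of a tuple $a$ of commuting normal elements is the probability measure $\mu$ such that $\tau(f(a))=\int f\,d\mu$ for all continuous $f$.
By faithfulness, its support is the joint spectrum of $a$.
We call a measure \emph{atomic} if it is concentrated on a countable set.

Let $\frR$ be the hyperfinite $\mathrm{II}_1$ factor.
We use the following standard facts~\cite{KR1986}.
Every countable probability vector is the list of traces of pairwise orthogonal projections in $\frR$, and projections of equal trace are equivalent.
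The algebra $\frR$ contains an increasing sequence of unital matrix subalgebras whose union is dense for $\|a\|_2\coloneqq\tau(a^*a)^{1/2}$.
Finally, $M_3(\frR)\cong\frR$.

\begin{lemma}\label{lem:R}
\begin{enumerate}[(i)]
\item Every atomic probability measure with bounded support in $\mathbb{C}^k$ is the law of a commuting normal tuple in $\frR$, and any two such tuples are conjugate by a unitary of $\frR$.
\item The Gram matrix of $n$ positive elements of $\frR$ belongs to $\calQ^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take orthogonal projections whose traces are the masses of the atoms.
Given two tuples with this law, their spectral projections at each atom have equal trace.
The sum of partial isometries between these projections is the required unitary.
For (ii), the conditional expectations onto the matrix subalgebras preserve positivity and converge to the identity map pointwise in $\|\cdot\|_2$.
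\end{proof}

We also need exact Gram vectors for an arbitrary $\bm{X}\in\calQ^n$.
We use an ultraproduct, in the spirit of~\cite{BLP2017}.
Choose tuples of positive semidefinite matrices, of sizes $N_1,N_2,\dots$, whose Gram matrices converge to $\bm{X}$, and fix a free ultrafilter on the positive integers.
Consider sequences whose $k$th term is a complex $N_k\times N_k$ matrix.
Those bounded in operator norm form a $C^*$-algebra $\mathfrak{B}$.
Those bounded in Frobenius norm carry the form $\langle\xi,\eta\rangle\coloneqq\lim\tr(\xi_k^*\eta_k)$, where the limit is along the ultrafilter.
Let $\calH$ be their quotient by the null vectors, and let $\calH_+\subseteq\calH$ be the convex cone of classes of positive semidefinite sequences.
The algebra $\mathfrak{B}$ acts on $\calH$ by left and right multiplication, and $\bm{X}$ is the Gram matrix of $n$ vectors in $\calH_+$.

\begin{lemma}\label{lem:ultra}
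Let $\xi,\eta,\xi',\eta',\rho\in\calH_+$ with $\|\rho\|=1$.
\begin{enumerate}[(i)]
\item $\langle\xi,\eta\rangle\ge0$. Hence a sum of vectors in $\calH_+$ vanishes only if each term does.
\item If $\xi-\eta=\xi'-\eta'$ and $\langle\xi,\eta\rangle=\langle\xi',\eta'\rangle=0$, then $\xi=\xi'$ and $\eta=\eta'$.
\item If $\langle\xi,\eta\rangle=0$, then $p(\xi+\eta)=\xi=(\xi+\eta)p$ for some projection $p\in\mathfrak{B}$.
\item If $x\in\mathfrak{B}$ is self-adjoint, then $x\xi x\in\calH_+$, and $x\xi x=0$ implies $x\xi=0$.
\item The set $\mathfrak{C}\coloneqq\{x\in\mathfrak{B}\mid x\rho=\rho x\}$ is a unital $C^*$-algebra, and $M_\rho\coloneqq\mathfrak{C}/\{x\in\mathfrak{C}\mid x\rho=0\}$ is a tracial algebra with $\tau(x)\coloneqq\langle\rho,x\rho\rangle$.
For $x,y\in M_\rho$ we have $\langle x\rho,y\rho\rangle=\tau(x^*y)$, and $x\rho\in\calH_+$ if $x\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
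Item (i) holds term by term.
Item (ii) follows from
\begin{equation*}
\|\xi-\xi'\|^2=\langle\xi-\xi',\eta-\eta'\rangle=-\langle\xi,\eta'\rangle-\langle\xi',\eta\rangle\le0.
\end{equation*}
For (iii), item (ii) shows that $\xi$ and $\eta$ are represented by the positive and negative parts of $\xi_k-\eta_k$.
Let $p_k$ be the projection onto the range of the positive part.
For (iv), a Hermitian matrix $x$ and a positive semidefinite matrix $A$ satisfy
\begin{equation*}
\|xA\|_F^2=\tr(A^{1/2}x^2A^{1/2}A)\le\|A^{1/2}x^2A^{1/2}\|_F\|A\|_F=\|xAx\|_F\|A\|_F.
\end{equation*}
For (v), $\mathfrak{C}$ is a closed subalgebra, and it is closed under adjoints because $\rho$ is self-adjoint.
For $x,y\in\mathfrak{C}$,
\begin{equation*}
\tau(xy)=\langle\rho,x\rho y\rangle=\langle\rho y^*,x\rho\rangle=\langle y^*\rho,x\rho\rangle=\tau(yx).
\end{equation*}
Thus $\{x\in\mathfrak{C}\mid x\rho=0\}=\{x\in\mathfrak{C}\mid\tau(x^*x)=0\}$ is a closed two-sided ideal, and $\tau$ is faithful on the quotient.
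If $x\in M_\rho$ is positive and $y\in\mathfrak{C}$ is a self-adjoint lift of $x^{1/2}$, then $x\rho=y\rho y\in\calH_+$.
\end{proof}

\section{The commutative side}\label{sec:comm}
A \emph{formula} is an expression built from real variables and real constants by addition, multiplication, and absolute value.
In particular, the maximum of two formulas is a formula.
A \emph{distributional system} in $x=(x_1,\dots,x_R)$ is a finite list of conditions $f_j(x)\eqd g_j(x)$, where $f_j$ and $g_j$ are tuples of formulas of the same length.
A \emph{solution} is a Borel probability measure on $[-1,1]^R$ under which $f_j(x)$ and $g_j(x)$ have the same law for every $j$.
The condition $f(x)\eqd0$ says that $f(x)=0$ almost surely, so almost sure equations and weak inequalities are allowed.
The \emph{size} of a system is $R$ plus its number of symbols, each real constant counting as one symbol.

To read the digits of a constant, we use the formulas
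\begin{equation*}
\sg(x)\coloneqq\tfrac12(|3x+1|-|3x-1|),\qquad\Phi(x)\coloneqq3x-2\sg(x).
\end{equation*}
We have $\sg(x)=1$ exactly when $x\ge\frac13$, and $\sg(x)=-1$ exactly when $x\le-\frac13$.
The map $\Phi$ sends each of the three closed thirds of $[-1,1]$ affinely onto $[-1,1]$.
We write $\Phi^t$ for its $t$th iterate and apply it to vectors coordinatewise.

\begin{lemma}\label{lem:digits}
\begin{enumerate}[(i)]
\item For any signs $\epsilon_0,\epsilon_1,\ldots\in\{\pm1\}$, some $x\in[-1,1]$ satisfies $\sg(\Phi^t(x))=\epsilon_t$ for all $t\ge0$.
\item For any integers $0=t_1<t_2<\cdots$ and numbers $v_j\in[-1,1]$, some $x\in[-1,1]$ satisfies $|\Phi^{t_j}(x)-v_j|\le2\cdot3^{-(t_{j+1}-t_j)}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $[-1,1]$ into $3^{t_{j+1}-t_j}$ closed intervals of equal length, and choose one of them, $I_j$.
Since $\Phi^{t_{j+1}-t_j}(I_j)=[-1,1]$, the nested compact sets $\{x\mid\Phi^{t_j}(x)\in I_j\text{ for all }j\le k\}$ are nonempty and have a common point.
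For (ii), choose $I_j\ni v_j$.
For (i), take $t_j=j-1$ and choose outer thirds.
\end{proof}

\begin{proposition}\label{prop:measure}
Let $y^1,\dots,y^d\in[-1,1]^5$ be distinct, and let $W\subseteq\Delta^d$ be nonempty, closed, and convex.
There is a distributional system, of size bounded by an absolute constant, whose set of solutions is $\{\mu_w\mid w\in W\}$, where $\mu_w$ is atomic, depends affinely on $w$, and gives $(x_1,\dots,x_5)$ the law
\begin{equation}
\frac12\delta_0+\frac12\sum_{k=1}^dw_k\delta_{y^k}.\label{eq:output}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: inequalities for $W$.}
The cone $W^*\coloneqq\{a\mid\langle a,w\rangle\ge0\text{ for all }w\in W\}$ contains $\R_+^d$ and is therefore the closure of its interior.
Let $a^1,a^2,\dots$ be dense in $\operatorname{int}W^*\cap(-1,1)^d$.
The sums $\sum_{l=0}^{L-1}\pm2^{-l-1}$ are the odd multiples of $2^{-L}$ in $(-1,1)$.
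Hence we can choose integers $L_j\ge j$ and signs $\epsilon_{k,t}$ such that, with $t_1\coloneqq0$ and $t_{j+1}\coloneqq t_j+L_j$, the vectors $b^j$ given by
\begin{equation*}
b^j_k\coloneqq\sum_{l=0}^{L_j-1}2^{-l-1}\epsilon_{k,t_j+l}\qquad(k=1,\dots,d)
\end{equation*}
lie in $W^*$ and satisfy $\|b^j-a^j\|_\infty\le2^{-L_j}$.
The closure of $\{b^j\}$ contains $\operatorname{int}W^*\cap(-1,1)^d$.
By the bipolar theorem,
\begin{equation}
W=\{w\in\Delta^d\mid\langle b^j,w\rangle\ge0\text{ for all }j\}.\label{eq:W}
\end{equation}

\emph{Step 2: the constants.}
By Lemma~\ref{lem:digits}(i), choose $\alpha_k$ with $\sg(\Phi^t(\alpha_k))=\epsilon_{k,t}$ for all $t$.
Choose also $\phi_0$ such that $\sg(\Phi^t(\phi_0))$ is $1$ for $t\in\{t_1,t_2,\dots\}$ and $-1$ for all other $t$.
Put $z^k\coloneqq(y^k,\alpha_k)$ and $Z\coloneqq\{z^1,\dots,z^d\}\subseteq[-1,1]^6$.

Let $\theta_j\coloneqq2\cdot3^{-L_j}$, which tends to $0$.
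By Lemma~\ref{lem:digits}(ii), there is $c^0\in[-1,1]^6$ such that the points $c^j\coloneqq\Phi^{t_j}(c^0)$, $j\ge1$, are dense in $[-1,1]^6$.
Put $D_j\coloneqq\min\{1,\min_k\|c^j-z^k\|_\infty\}$.
The same lemma with $v_j=D_j-\theta_j$ gives $r_0$ such that $r_j\coloneqq\Phi^{t_j}(r_0)\in[D_j-2\theta_j,D_j]$ for $j\ge1$.
Then
\begin{equation}
Z=\{z\in[-1,1]^6\mid\|z-c^j\|_\infty\ge r_j\text{ for all }j\ge1\}.\label{eq:Z}
\end{equation}
Indeed, the points of $Z$ satisfy the inequalities because $r_j\le D_j$.
If $z\notin Z$, then along a subsequence with $c^j\to z$, the numbers $r_j$ have a positive limit, so some inequality fails.

\emph{Step 3: the system.}
A \emph{state} is a vector $\xi=(z,\alpha,\phi,c,r,\lambda)\in[-1,1]^{16}$, where $z$ and $c$ have six coordinates each.
Define two maps on states by
\begin{align*}
\step(\xi)&\coloneqq\Bigl(z,\Phi(\alpha),\Phi(\phi),\Phi(c),\Phi(r),\tfrac14\lambda\bigl(3-\sg(\Phi(\phi))\bigr)\Bigr),\\
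\reset(\xi)&\coloneqq\bigl(z,z_6,\phi_0,c^0,r_0,\tfrac12\bigr).
\end{align*}
The state $\xi_t(z)\coloneqq\step^t(\reset(\xi))$ depends only on $z$ and $t$.
It has $\lambda=2^{-j}$ for $t_j\le t<t_{j+1}$.
It has $\phi>0$ exactly when $t=t_j$ for some $j$, and then $(c,r)=(c^j,r_j)$.
For $z=z^k$ it has $\sg(\alpha)=\epsilon_{k,t}$.

The system has the $19$ variables $x=(\xi,s,\beta,\sigma)$.
Its almost sure conditions are
\begin{gather}
s^2=s,\quad\beta^2=\beta,\quad\sigma\ge0,\quad s\sigma=0,\quad(1-s)\xi=0,\quad(1-s)\beta=0,\label{eq:basic}\\
\max\{\phi,0\}\cdot\max\{r-\|z-c\|_\infty,0\}=0,\label{eq:ball}
\end{gather}
and its remaining conditions are
\begin{gather}
s\eqd1-s,\qquad(s,\xi,\beta)\eqd(s,\xi,s-\beta),\label{eq:coins}\\
(s,\xi)\eqd\bigl(s,\ \beta\step(\xi)+(s-\beta)\reset(\xi)\bigr),\label{eq:stationary}\\
\psi\eqd-\psi,\quad\text{where }\psi\coloneqq\lambda\sg(\alpha)-\sigma.\label{eq:sym}
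\end{gather}
Only the constants $\phi_0$, $c^0$, and $r_0$ depend on the data, so the size is an absolute constant.

\emph{Step 4: the solutions.}
Let $\mu$ be a solution.
By \eqref{eq:basic} and \eqref{eq:coins}, the event $s=1$ has probability $\frac12$, and conditionally on it $\beta$ is a fair bit independent of $\xi$.
Let $\nu$ and $\pi$ be the conditional laws of $\xi$ and $z$ on this event.
Condition~\eqref{eq:stationary} gives $\nu=\frac12\step_*\nu+\frac12\reset_*\nu$, where the subscript $*$ denotes the image measure.
Substituting this identity into itself $k$ times leaves a remainder of mass at most $2^{-k}$.
Hence
\begin{equation}
\nu=\sum_{t=0}^\infty2^{-t-1}(\xi_t)_*\pi.\label{eq:nu}
\end{equation}
By \eqref{eq:ball} and \eqref{eq:Z}, $\pi$ is concentrated on $Z$.
Thus $\pi=\sum_kw_k\delta_{z^k}$ for some $w\in\Delta^d$, and the restriction of $\mu$ to $\{s=1\}$ is
\begin{equation}
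\sum_{k=1}^d\sum_{t=0}^\infty\sum_{\beta\in\{0,1\}}2^{-t-3}w_k\,\delta_{(\xi_t(z^k),1,\beta,0)}.\label{eq:mu1}
\end{equation}
On $\{s=1\}$, the variable $\psi$ takes only the values $\pm2^{-j}$.
The mass at $2^{-j}$ minus the mass at $-2^{-j}$ is
\begin{equation*}
\gamma_j(w)\coloneqq\sum_{k=1}^dw_k\sum_{t=t_j}^{t_{j+1}-1}2^{-t-2}\epsilon_{k,t}=2^{-t_j-1}\langle b^j,w\rangle.
\end{equation*}
On $\{s=0\}$ we have $\psi=-\sigma\le0$.
Therefore \eqref{eq:sym} is equivalent to
\begin{equation*}
\mu(s=0,\ \sigma\in B)=\sum_{j:\,2^{-j}\in B}\gamma_j(w)\quad\text{for all Borel sets }B\subseteq(0,1].
\end{equation*}
It follows that $\gamma_j(w)\ge0$ for all $j$, so $w\in W$ by \eqref{eq:W}.
It also follows that the restriction of $\mu$ to $\{s=0\}$ is
\begin{equation}
\sum_{j=1}^\infty\gamma_j(w)\,\delta_{(0,0,0,2^{-j})}+\Bigl(\frac12-\sum_{j=1}^\infty\gamma_j(w)\Bigr)\delta_{(0,0,0,0)}.\label{eq:mu0}
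\end{equation}

Conversely, for $w\in W$, let $\mu_w$ be the sum of \eqref{eq:mu1} and \eqref{eq:mu0}.
Since $\gamma_j(w)\ge0$ and $\sum_j\gamma_j(w)\le\frac12$, it is a probability measure.
It is atomic and affine in $w$, and it has the marginal \eqref{eq:output}.
Conditions \eqref{eq:basic}, \eqref{eq:coins}, and \eqref{eq:sym} hold by construction, and \eqref{eq:ball} holds by \eqref{eq:Z}.
Finally, \eqref{eq:stationary} holds because the measure \eqref{eq:nu} satisfies $\reset_*\nu=(\xi_0)_*\pi$, and hence $\nu=\frac12\step_*\nu+\frac12\reset_*\nu$.
\end{proof}

For a list $I$ of indices, let $x_I$ be the corresponding tuple of coordinates.

\begin{corollary}\label{cor:normal}
The system in Proposition~\ref{prop:measure} can be taken to have the form
\begin{equation}
q(x)=0\text{ almost surely}\quad(q\in\mathcal{P}),\qquad x_{I_j}\eqd x_{I'_j}\quad(j=1,\dots,J),\label{eq:normal}
\end{equation}
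where $x\in[-1,1]^R$, $\mathcal{P}$ is a finite set of real polynomials of degree at most two, no list $I_j$ or $I'_j$ contains a repeated index, and $R$ and $J$ are absolute constants.
\end{corollary}

\begin{proof}
Let $K\ge1$ bound the absolute values of all subformulas on the cube.
For each occurrence of a subformula $h$, append a new variable $x_h$, which stands for $h/K$.
Impose $Kx_h=h$ if $h$ is a variable or a constant, $x_h=x_f+x_g$ if $h=f+g$, and $x_h=Kx_fx_g$ if $h=fg$.
If $h=|f|$, impose $x_h^2=x_f^2$ and $x_h=x'_h+1$ with one more variable $x'_h\in[-1,1]$, which forces $x_h\ge0$.
The common zero set of these equations in the enlarged cube is the graph of a continuous map on the original cube.
In each original condition, replace every component $h$ by its own variable $x_h$.
The new solutions are precisely the images of the old ones on this graph, so they retain all the stated properties.
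\end{proof}

\section{The noncommutative side}\label{sec:noncomm}
We first translate \eqref{eq:normal} into relations among unitaries.
Put $N\coloneqq J+R+2$.
The unknowns are unitaries $u_1,\dots,u_R$, $\zeta_t$ for $t\in\mathbb{Z}/N\mathbb{Z}$, and $v_1,\dots,v_{N-1}$.
We set $v_0\coloneqq1$ and $\re u_l\coloneqq\frac12(u_l+u_l^*)$.
The relations are the following.
\begin{enumerate}[(U1)]
\item All $u_l$ and $\zeta_t$ commute with one another, $q(\re u)=0$ for $q\in\mathcal{P}$, $\zeta_t^2=1$, and $\sum_t\zeta_t=N-2$.
\item $v_j\zeta_tv_j^*=\zeta_{t+j}$ for all $j$ and $t$.
\item $v_ju_{I_j}v_j^*=u_{I'_j}$ componentwise for $j=1,\dots,J$.
\item $v_{J+l}u_lv_{J+l}^*=u_l^*$ and $v_{J+l}u_{l'}v_{J+l}^*=u_{l'}$ for $l=1,\dots,R$ and $l'\ne l$.
\item $v_{N-1}u_lv_{N-1}^*=u_l$ for all $l$.
\end{enumerate}
Relation (U3) expresses the equalities in distribution.
The unitaries $\zeta_t$ and relations (U2), (U4), and (U5) serve to determine the traces that would otherwise be free.

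For $w\in W$, take $x$ with law $\mu_w$, uniform signs $\epsilon_1,\dots,\epsilon_R$, and a uniform $\kappa\in\mathbb{Z}/N\mathbb{Z}$, all independent.
Let $\hat\mu_w$ be the joint law of the numbers $u_l=x_l+\mathrm{i}\epsilon_l\sqrt{1-x_l^2}$ and $\zeta_t=1-2\delta_{t\kappa}$.
It is atomic and affine in $w$.

\begin{lemma}\label{lem:unitary}
If unitaries in a tracial algebra satisfy (U1)--(U5), then $(u,\zeta)$ has law $\hat\mu_w$ for some $w\in W$, and
\begin{equation}
\tau\bigl((v_jf(u,\zeta))^*\,v_{j'}g(u,\zeta)\bigr)=\delta_{jj'}\int\bar fg\,d\hat\mu_w\label{eq:orth}
\end{equation}
for all $0\le j,j'<N$ and all continuous $f,g$.
Conversely, every $w\in W$ arises from a solution in $\frR$.
\end{lemma}

\begin{proof}
By (U1), exactly one coordinate $\zeta_\kappa$ equals $-1$ at each point of the joint spectrum.
Unitary conjugation preserves laws.
Hence, by (U2) and (U5), $\kappa$ is uniform and independent of $u$.
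By (U4), the law of $u$ is invariant under complex conjugation of each coordinate.
It is therefore obtained from the law of $\re u$ by choosing the signs of the imaginary parts independently and uniformly.
By (U1) and (U3), the law of $\re u$ solves \eqref{eq:normal}.
Thus $(u,\zeta)$ has law $\hat\mu_w$ for some $w\in W$, which gives \eqref{eq:orth} for $j=j'$.

Let $j\ne j'$.
The left-hand side of \eqref{eq:orth} is $\tau(h)$ for $h\coloneqq v_j^*v_{j'}(g\bar f)(u,\zeta)$.
The projections $\pi_t\coloneqq\frac12(1-\zeta_t)$ are pairwise orthogonal with sum $1$, and (U2) gives $h\pi_t=\pi_{t+j'-j}h$.
Hence $\tau(h)=\sum_t\tau(\pi_th\pi_t)=0$.

For the converse, realize $\hat\mu_w$ in $\frR$ by Lemma~\ref{lem:R}(i).
Then (U1) holds.
For each $j$, the relations involving $v_j$ ask it to conjugate one commuting tuple to another.
These two tuples have the same atomic law.
For $j\le J$ this uses \eqref{eq:normal} and the absence of repeated indices in $I_j$ and $I'_j$.
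No relation involves two different $v_j$, so Lemma~\ref{lem:R}(i) supplies all of them.
\end{proof}

An \emph{affine equation} in unknowns $p_\alpha$ is an equation $\lambda_01+\sum_\alpha\lambda_\alpha p_\alpha=0$ with real coefficients.

\begin{proposition}\label{prop:proj}
There is an absolute constant $n_1$ with the following property.
Let $y^0,y^1,\dots,y^d\in\R^5$ be distinct, and let $W\subseteq\Delta^d$ be nonempty, closed, and convex.
Then there are a finite system $\Sigma$ of affine equations in $p_1,\dots,p_{n_1}$, real linear combinations $Y_1,\dots,Y_5$ of $1,p_1,\dots,p_{n_1}$, and a linear matrix-valued map $\Gamma$ on $\R^d$ such that the following statements hold.
\begin{enumerate}[(i)]
\item If projections $p_\alpha$ in a tracial algebra satisfy $\Sigma$, then there are $w\in W$ and pairwise orthogonal projections $e_k^\pm$ $(k=0,\dots,d)$ with sum $1$ such that
\begin{equation}
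Y_l=\sum_{k=0}^dy_l^k(e_k^+-e_k^-)\quad(l=1,\dots,5),\qquad\tau(e_k^\pm)=\frac{w_k}{6}\quad(k\ge1),\label{eq:Y}
\end{equation}
and the Gram matrix of the family of all $p_\alpha$ and $e_k^\pm$ is $\Gamma(w)$.
\item Every $w\in W$ arises in this way from projections in $\frR$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $K>0$ such that $\tilde y^k\coloneqq(y^k-y^0)/K\in[-1,1]^5$ for all $k$.
Apply Corollary~\ref{cor:normal} to $\tilde y^1,\dots,\tilde y^d$ and $W$, and form (U1)--(U5).

\emph{Step 1: product relations and linear relations.}
A \emph{monomial} is a commutative Laurent monomial in the symbols $u_l$ and $\zeta_t$.
Its degree is the sum of the absolute values of its exponents.
Let $\mathcal{G}$ be the set of words $v_jm$, where $0\le j<N$ and $m$ has degree at most two, with $v_0m$ identified with $m$.
Introduce an unknown unitary $[g]$ for each $g\in\mathcal{G}$.
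Impose the \emph{product relations}
\begin{itemize}
\item $[g][1]=[g]$ and $[1][g]=[g]$ for $g\in\mathcal{G}$;
\item $[m][m']=[mm']$ for monomials $m,m'$ of degree at most one;
\item $[v_j][m]=[v_jm]$ for $v_jm\in\mathcal{G}$;
\item $[m'][v_j]=[v_jm]$ for each relation $v_jmv_j^*=m'$ in (U2)--(U5).
\end{itemize}
Impose also the real \emph{linear relations} $\sum_g\lambda_g[g]=0$ obtained by expanding the polynomial equations of (U1) into monomials.
These relations hold if and only if $[u_l],[\zeta_t],[v_j]$ satisfy (U1)--(U5) and each $[g]$ is the value of the word $g$.
The numbers of words and of product relations are bounded by absolute constants.

\emph{Step 2: the system $\Sigma$.}
Introduce self-adjoint unknowns $E_1,E_2,E_3$ and $H_{ab}^g$ for $1\le a<b\le3$ and $g\in\mathcal{G}$.
Require $E_1+E_2+E_3=1$, and require $\sum_g\lambda_gH_{12}^g=0$ for each linear relation.
Require the following elements to be projections:
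\begin{gather}
E_1,\ E_2,\ E_3,\qquad\tfrac12(E_a+E_b\pm H_{ab}^g),\qquad\tfrac12\Bigl(E_a+E_b\pm\tfrac1{\sqrt2}(E_a-E_b+H_{ab}^g)\Bigr),\label{eq:pairs}\\
\tfrac13(1+H_{12}^f+H_{23}^g+H_{13}^h)\quad\text{for each product relation }[f][g]=[h].\label{eq:triangle}
\end{gather}
Call these elements $p_1,\dots,p_{n_1}$, adding zero projections if necessary so that $n_1$ is an absolute constant.
Each $H_{ab}^g$ is a difference of two of them.
Hence the stated equations, together with the defining expressions \eqref{eq:pairs} and \eqref{eq:triangle}, amount to a finite system $\Sigma$ of affine equations in the $p_\alpha$.

\emph{Step 3: the solutions of $\Sigma$.}
Consider a solution in $(M,\tau)$.
Projections whose sum is a projection are pairwise orthogonal.
Thus the $E_a$ are orthogonal.
Fix $a,b,g$, and write $E=E_a+E_b$, $D=E_a-E_b$, and $H=H_{ab}^g$.
The two pairs in \eqref{eq:pairs} give $H=EHE$, $H^2=E$, and $(D+H)^2=2E$.
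Hence $DH+HD=0$, so $E_aHE_a=E_bHE_b=0$.
Putting $V_{ab}^g\coloneqq E_aHE_b$, we obtain
\begin{equation*}
H_{ab}^g=V_{ab}^g+(V_{ab}^g)^*,\qquad V_{ab}^g(V_{ab}^g)^*=E_a,\qquad(V_{ab}^g)^*V_{ab}^g=E_b.
\end{equation*}
If $G$ is three times the projection \eqref{eq:triangle}, then $E_1G^2E_3=3E_1GE_3$ reads
\begin{equation}
V_{12}^fV_{23}^g=V_{13}^h.\label{eq:mult}
\end{equation}
By the relation $[1][1]=[1]$, the elements $F_{aa}\coloneqq E_a$, $F_{ab}\coloneqq V_{ab}^1$, and $F_{ba}\coloneqq F_{ab}^*$ $(a<b)$ are matrix units.
They identify $M$ with $M_3(\mathbb{C})\otimes B$ for a tracial algebra $(B,\tau_B)$, and $V_{ab}^g=F_{ab}\otimes U_{ab}^g$ for unitaries $U_{ab}^g\in B$.
Equation~\eqref{eq:mult} for $[g][1]=[g]$ and $[1][g]=[g]$ gives $U_{12}^g=U_{13}^g=U_{23}^g$.
Denote this unitary by $[g]$, so that
\begin{equation}
H_{ab}^g=F_{ab}\otimes[g]+F_{ba}\otimes[g]^*.\label{eq:H}
\end{equation}
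The unitaries $[g]$ satisfy all product and linear relations.

Conversely, any such unitaries in a tracial algebra $B$ define a solution of $\Sigma$ in $M_3(B)$ by \eqref{eq:H}.
The elements \eqref{eq:pairs} are projections because $H^2=E$ and $DH=-HD$.
The element \eqref{eq:triangle} is a projection because it equals $\frac13\omega^*\omega$ for the row $\omega=(1,[f],[h])$, and $\omega\omega^*=3$.

\emph{Step 4: the Gram matrix.}
Let $w\in W$ be given by Lemma~\ref{lem:unitary}.
Fix continuous real functions $\chi_0,\dots,\chi_d$ on $\R^5$ with $\chi_k(\tilde y^{k'})=\delta_{kk'}$.
By \eqref{eq:output}, the joint spectrum of $(\re u_1,\dots,\re u_5)$ lies in $\{\tilde y^0,\dots,\tilde y^d\}$.
The elements $P_k\coloneqq\chi_k(\re u_1,\dots,\re u_5)$ are therefore orthogonal projections with sum $1$, and $\tau_B(P_k)=w_k/2$ for $k\ge1$.
Define
\begin{equation*}
e_k^\pm\coloneqq\tfrac12\bigl(F_{11}+F_{22}\pm(F_{12}+F_{21})\bigr)\otimes P_k,
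\end{equation*}
except that $E_3$ is added to $e_0^+$.
Define also
\begin{equation*}
Y_l\coloneqq\tfrac K2\bigl(H_{12}^{u_l}+H_{12}^{u_l^{-1}}\bigr)+y_l^0(H_{12}^1+E_3).
\end{equation*}
Then $Y_l=(F_{12}+F_{21})\otimes\sum_ky_l^kP_k+y_l^0E_3$, and \eqref{eq:Y} follows.

Each $p_\alpha$ and each $e_k^\pm$ is a self-adjoint $3\times3$ matrix over $B$.
Its entries on and above the diagonal have the form $\sum_jv_jf_j(u,\zeta)$, with continuous functions $f_j$ that do not depend on the solution.
Two such matrices $A$ and $A'$ satisfy
\begin{equation*}
\tau(AA')=\frac13\sum_a\tau_B(A_{aa}^*A'_{aa})+\frac23\sum_{a<b}\re\tau_B(A_{ab}^*A'_{ab}).
\end{equation*}
By \eqref{eq:orth}, this is the integral of a fixed continuous function against $\hat\mu_w$.
The Gram matrix is thus a fixed affine function of $w\in W$.
Since $\sum_kw_k=1$ on $W$, this function extends to a linear map $\Gamma$, which proves (i).
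Item (ii) follows from the converse parts of Step~3 and Lemma~\ref{lem:unitary}, together with $M_3(\frR)\cong\frR$.
\end{proof}

\section{The completely positive semidefinite side}\label{sec:cpsd}
From now on, $n_0\coloneqq2n_1+6$.

\begin{theorem}\label{thm:main}
Let $n>n_0$.
Every pointed closed convex cone $\calC$ with $\dim\calC\le T_{n-n_0}$ is linearly isomorphic to an exposed face of $\calQ^n$.
The exposing matrix can be chosen as the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.
\end{theorem}

\begin{proof}
The face $\{\bm{O}\}$ is exposed by the identity matrix, so assume $\calC\ne\{0\}$.
Put $m\coloneqq n-n_0$ and $d\coloneqq T_m$.
As $\calC$ is pointed, the dual space of $\spn\calC$ has a basis of functionals that are nonnegative on $\calC$.
We may therefore assume $\calC\subseteq\R_+^d$.
Then $\calC=\R_+W$ for $W\coloneqq\calC\cap\Delta^d$.
Index the coordinates of $\R^d$ by the pairs $1\le a\le b\le m$, and apply Proposition~\ref{prop:proj} to the distinct vectors
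\begin{equation*}
y^0\coloneqq0,\qquad y^{ab}\coloneqq(a^{l-1}+b^{l-1})_{l=1}^5.
\end{equation*}

\emph{Step 1: the face.}
Name the $n=1+2n_1+m+5$ Gram vectors of a matrix in $\calQ^n$ as
\begin{equation*}
\rho,\qquad\pi_\alpha,\pi'_\alpha\ \ (\alpha=1,\dots,n_1),\qquad\xi_i\ \ (i=1,\dots,m),\qquad\eta_l\ \ (l=1,\dots,5).
\end{equation*}
For a linear combination $A$ of $1$ and the $p_\alpha$, let $\tilde A$ be the same combination of $\rho$ and the $\pi_\alpha$.
Let $\calF$ be the set of matrices in $\calQ^n$ whose Gram vectors satisfy
\begin{gather}
\pi_\alpha+\pi'_\alpha=\rho,\qquad\tilde A=0\text{ for each equation }A=0\text{ of }\Sigma,\qquad\sum_{i=1}^mi^{l-1}\xi_i-\eta_l=\tilde Y_l,\label{eq:lin}\\
\langle\pi_\alpha,\pi'_\alpha\rangle=0,\qquad\langle\xi_i,\eta_l\rangle=0\label{eq:zero}
\end{gather}
for all $\alpha$, $i$, and $l$.
A linear relation with coefficient vector $\bm{v}$ holds for the Gram vectors of $\bm{X}$ if and only if $\bm{v}^\top\bm{X}\bm{v}=0$.
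Since $\calQ^n\subseteq\DNN^n$, the set $\calF$ is an exposed face.
It is exposed by the sum of the matrices $\bm{v}\bm{v}^\top$ from \eqref{eq:lin} and the symmetric $0$--$1$ matrix marking the entries in \eqref{eq:zero}.

\emph{Step 2: a copy of $\calC$ in $\calF$.}
Given a solution of $\Sigma$, consider the following positive elements, listed in the order of the Gram vectors:
\begin{equation}
1,\qquad p_\alpha,\ 1-p_\alpha,\qquad\sum_{a\le b}(\delta_{ia}+\delta_{ib})e_{ab}^+,\qquad\sum_{a\le b}y_l^{ab}e_{ab}^-.\label{eq:model}
\end{equation}
They satisfy \eqref{eq:lin} and \eqref{eq:zero}, by \eqref{eq:Y}.
They are fixed linear combinations of the $p_\alpha$ and $e_k^\pm$, so their Gram matrix is $\Lambda(w)$ for a fixed linear map $\Lambda\colon\R^d\to\calS^n$.
Proposition~\ref{prop:proj}(ii) and Lemma~\ref{lem:R}(ii) give $\Lambda(\calC)\subseteq\calF$.
For $w\in W$, and hence for $w\in\spn\calC$, the block of $\Lambda(w)$ that belongs to $\xi_1,\dots,\xi_m$ is $\frac16\sum_{a\le b}w_{ab}\bm{E}_{ab}$.
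Thus $\Lambda$ is injective on $\spn\calC$.

\emph{Step 3: there is nothing else in $\calF$.}
Let $\bm{X}\in\calF$, and take its Gram vectors in $\calH_+$.
Suppose first that $\rho=0$.
Then $\pi_\alpha=\pi'_\alpha=0$ by Lemma~\ref{lem:ultra}(i).
The vectors $\sum_ii^{l-1}\xi_i$ and $\eta_l$ are then equal and orthogonal, so they vanish.
Hence all $\xi_i$ vanish and $\bm{X}=\bm{O}$.

Otherwise, rescale $\bm{X}$ so that $\|\rho\|=1$.
By Lemma~\ref{lem:ultra}(iii) and (v), there are projections $p_\alpha\in M_\rho$ with $\pi_\alpha=p_\alpha\rho$ and $\pi'_\alpha=(1-p_\alpha)\rho$.
They satisfy $\Sigma$, because $x\mapsto x\rho$ is injective on $M_\rho$.
Let $w\in W$ and $e_k^\pm$ be given by Proposition~\ref{prop:proj}(i).
The last relation in \eqref{eq:lin} becomes
\begin{equation*}
\sum_ii^{l-1}\xi_i-\eta_l=\sum_{a\le b}y_l^{ab}e_{ab}^+\rho-\sum_{a\le b}y_l^{ab}e_{ab}^-\rho.
\end{equation*}
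Both sides are differences of orthogonal vectors in $\calH_+$.
Lemma~\ref{lem:ultra}(ii) yields $\eta_l=\sum_{a\le b}y_l^{ab}e_{ab}^-\rho$ and, after taking linear combinations over $l$,
\begin{equation}
\sum_if(i)\xi_i=\sum_{a\le b}(f(a)+f(b))e_{ab}^+\rho\label{eq:moment}
\end{equation}
for every real polynomial $f$ of degree at most four.

Choose self-adjoint lifts $x_{ab}\in\mathfrak{C}$ of the $e_{ab}^+$, and fix $a\le b$.
Take $f(t)=(t-a)^2(t-b)^2$ and multiply \eqref{eq:moment} by $x_{ab}$ on both sides.
This gives $\sum_if(i)x_{ab}\xi_ix_{ab}=0$.
By Lemma~\ref{lem:ultra}(i) and (iv), $x_{ab}\xi_i=0$ for $i\notin\{a,b\}$.
Now multiply \eqref{eq:moment} by $x_{ab}$ on the left only, with $f(t)=1$ and with $f(t)=t$.
Solving the resulting equations gives
\begin{equation*}
x_{ab}\xi_i=(\delta_{ia}+\delta_{ib})e_{ab}^+\rho\quad\text{for all }i.
\end{equation*}
Finally, put $x\coloneqq1-\sum_{a\le b}x_{ab}$.
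Equation~\eqref{eq:moment} with $f=1$ gives $\sum_ix\xi_ix=0$, so $x\xi_i=0$ for all $i$.
Adding these identities, we obtain $\xi_i=\sum_{a\le b}(\delta_{ia}+\delta_{ib})e_{ab}^+\rho$.

The Gram vectors of $\bm{X}$ are thus the elements \eqref{eq:model} applied to $\rho$.
Hence $\bm{X}=\Lambda(w)$, and $\calF=\Lambda(\calC)$.
\end{proof}

\begin{remark}
Every pointed closed convex cone in $\calS^m$, including the copositive cone and the dual of $\calQ^m$, is therefore isomorphic to a face of $\calQ^{m+n_0}$.
Moreover, for every pointed closed convex cone of dimension $d$, the least $n$ for which it is a linear image of a linear section of $\calQ^n$ is $\sqrt{2d}+O(1)$.
For such representations, the dimension count $T_n\ge d$ is the best possible lower bound on $n$, up to an additive constant.
\end{remark}

We next show that a loss of order $n$ is necessary.
For a fixed index $i$, let $\bm{X}(t)$ be obtained from $\bm{X}$ by multiplying the $i$th row and the $i$th column by $t$.

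\begin{lemma}\label{lem:diag}
Let $\calK$ be a scaling invariant closed convex cone with $\CP^n\subseteq\calK\subseteq\DNN^n$, and let $\calF$ be a face of $\calK$.
\begin{enumerate}[(i)]
\item The matrices $\bm{J}_i$ that do not belong to $\calF$ are linearly independent modulo $\spn\calF$.
\item Let $\calF'=\calF\cap\bm{Z}^\perp$ with $\bm{Z}\in\calF^*$.
If $\dim\calF'=\dim\calF-1$ and $\bm{J}_i\in\calF\setminus\calF'$, then $\calF=\calF'+\R_+\bm{J}_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bm{D}\in\spn\calF$ be diagonal with $D_{ii}\ne0$.
It suffices to show that $\bm{J}_i\in\calF$.
We may assume $D_{ii}>0$ and write $\bm{D}=\bm{X}-\bm{X}'$ with $\bm{X},\bm{X}'\in\calF$.
As $\bm{X}$ and $\bm{X}'$ agree off the diagonal,
\begin{equation*}
\bm{X}+\bm{X}'=\bm{X}(1-\delta)+\bm{X}'(1+\delta)+\bigl(2\delta D_{ii}-\delta^2(X_{ii}+X'_{ii})\bigr)\bm{J}_i.
\end{equation*}
For small $\delta>0$, the last coefficient is positive and all three terms lie in $\calK$.
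Hence $\bm{J}_i\in\calF$.

(ii) For $\bm{X}\in\calF$ and $|\delta|\le1$, we have $\bm{X}(1+\delta)+\bm{X}(1-\delta)=2\bm{X}+2\delta^2X_{ii}\bm{J}_i\in\calF$.
Thus $\bm{X}(t)\in\calF$ for $0\le t\le2$.
Write
\begin{equation*}
\langle\bm{Z},\bm{X}(t)\rangle=z_0(\bm{X})+tz_1(\bm{X})+t^2z_2(\bm{X}),
\end{equation*}
where $z_2(\bm{X})=Z_{ii}X_{ii}$ and $Z_{ii}>0$.
If $\bm{X}\in\calF'$, this polynomial is nonnegative on $[0,2]$ and vanishes at $t=1$.
Then $z_0+z_1+z_2$ and $z_1+2z_2$ vanish at $\bm{X}$, and so does $2z_0+z_1$.
The latter functional also vanishes at $\bm{J}_i$, and hence on $\spn\calF=\spn\calF'+\R\bm{J}_i$.
Evaluating it at $\bm{X}(t)$ for $\bm{X}\in\calF$ gives $2z_0(\bm{X})+tz_1(\bm{X})=0$ on $[0,2]$, so $z_0=z_1=0$ on $\calF$.

Consequently $\calF'=\{\bm{X}\in\calF\mid X_{ii}=0\}$.
By positive semidefiniteness, the matrices in $\calF'$ have zero $i$th row.
Every $\bm{X}\in\calF$ therefore has zero off-diagonal entries in that row, and $\bm{X}=\bm{X}(0)+X_{ii}\bm{J}_i$ with $\bm{X}(0)\in\calF'$.
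\end{proof}

\begin{corollary}\label{cor:optimal}
If the second-order cone of dimension $d\ge3$ is linearly isomorphic to a face of $\calQ^n$, then $d\le T_{n-1}+1$.
\end{corollary}

\begin{proof}
For $i\ne j$, the cone $\R_+\bm{J}_i+\R_+\bm{J}_j$ is a face of $\calQ^n$, since it is cut out by a pattern of zeros.
The second-order cone has no two-dimensional face, so the given face contains at most one $\bm{J}_i$.
Lemma~\ref{lem:diag}(i) gives $d\le T_n-(n-1)=T_{n-1}+1$.
\end{proof}

\begin{corollary}\label{cor:sd}
For $n>n_0$,
\begin{equation*}
T_{n-n_0}-1\le\sd(\calQ^n)\le T_n-\frac{n-1}{2}.
\end{equation*}
The upper bound holds for every $n$ and every cone $\calK$ as in Lemma~\ref{lem:diag}.
\end{corollary}

\begin{proof}
Let $d\coloneqq T_{n-n_0}$, and let $\calC$ be the cone of polynomials in $t$ of degree less than $d$ that are nonnegative on $[0,1]$.
By Theorem~\ref{thm:main}, we identify $\calC$ with a face of $\calQ^n$.
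Let $\calC_j$ consist of the elements of $\calC$ divisible by $t^j$.
It is a face of dimension $d-j$.
Take $\calL\coloneqq\R t^{d-1}$, so that every facial reduction sequence \eqref{eq:fr} ends at the ray $\calC_{d-1}$.

Suppose that $\calF_j\supseteq\calC_j$ with $j\le d-2$.
The sequence does not end at $\calF_j$, and $\bm{Z}_{j+1}$ defines a functional $z$ that is nonnegative on $\calC_j$ with $z(t^{d-1})=0$.
For $j\le l\le d-3$ we have $z(t^l(t-\delta)^2)\ge0$ for all real $\delta$, so $z(t^{l+2})=0$ implies $z(t^{l+1})=0$.
By downward induction, $z$ vanishes on $\calC_{j+1}$, and $\calF_{j+1}\supseteq\calC_{j+1}$.
Hence at least $d-1$ steps are needed.

For the upper bound, take a shortest sequence \eqref{eq:fr} for some $\calL$, and assume $s\ge1$.
Let $d_j\coloneqq\dim\calF_{j-1}-\dim\calF_j\ge1$, and let $k_j$ be the number of matrices $\bm{J}_i$ in $\calF_{j-1}\setminus\calF_j$.
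Lemma~\ref{lem:diag}(i) gives $d_j\ge k_j$.
If $d_j=k_j=1$ and $j<s$, then $\calF_{j-1}=\calF_j+\R_+\bm{J}_i$ by Lemma~\ref{lem:diag}(ii).
For large $\theta$, the matrix $\bm{Z}_{j+1}+\theta\bm{Z}_j$ then lies in $\calF_{j-1}^*\cap\calL^\perp$ and cuts $\calF_{j+1}$ out of $\calF_{j-1}$, contradicting minimality.
Thus $d_j\ge1+k_j/2$ for $j<s$, and $d_s\ge1+(k_s-1)/2$.
Since $\calF_s$ contains the remaining $n-\sum_jk_j$ matrices $\bm{J}_i$,
\begin{equation*}
T_n=\dim\calF_s+\sum_{j=1}^sd_j\ge\Bigl(n-\sum_jk_j\Bigr)+s+\frac12\sum_jk_j-\frac12\ge s+\frac{n-1}{2}.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:eb}
Let $n\ge n_0+2$, and let $\varphi\colon\R_+\to\R_+$ be nondecreasing with $\varphi(t)\to0$ as $t\to0$.
There are a linear subspace $\calL\subseteq\calS^n$ and a bounded sequence $\bm{X}_k\in\calQ^n$ with $\dist(\bm{X}_k,\calL)\to0$ such that, for every $\kappa>0$,
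\begin{equation*}
\dist(\bm{X}_k,\calQ^n\cap\calL)>\kappa\,\varphi\bigl(\kappa\dist(\bm{X}_k,\calL)\bigr)\quad\text{for all sufficiently large }k.
\end{equation*}
\end{corollary}

\begin{proof}
Choose $0<\delta_k\le k^{-2}$ with $\varphi(k\delta_k)\le k^{-2}$.
The points $(1,0,0)$ and $(1,1/k,\delta_k)$, $k\ge1$, form a compact set in the plane $x_1=1$.
They therefore generate a pointed closed convex cone $\calC$.
Let $\Lambda$ be an injective linear map on $\spn\calC$ that sends $\calC$ onto a face of $\calQ^n$.
Put $\bm{X}_k\coloneqq\Lambda(1,1/k,\delta_k)$.
By decreasing $\delta_2$ if necessary, we may assume that $\spn\calC=\R^3$, and we put $\calL\coloneqq\Lambda(\R^2\times\{0\})$.
Then $\calQ^n\cap\calL=\Lambda(\R_+(1,0,0))$.
For a constant $\gamma>0$, we have $\dist(\bm{X}_k,\calQ^n\cap\calL)\ge\gamma/k$ and $\dist(\bm{X}_k,\calL)\le\delta_k/\gamma$.
For $k>\kappa/\gamma$, the right-hand side of the claimed inequality is at most $\kappa\varphi(k\delta_k)\le\kappa/k^2<\gamma/k$.
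\end{proof}

\section{The quantum correlation side}\label{sec:bell}
Consider two parties with $n$ binary measurements each.
A strategy consists of a unit vector $\psi$ in a Hilbert space and self-adjoint unitaries $A_1,\dots,A_n,B_1,\dots,B_n$ with $A_xB_y=B_yA_x$ for all $x,y$.
With $A_0\coloneqq B_0\coloneqq1$, its \emph{correlation} is the real matrix
\begin{equation*}
\bm{C}\coloneqq(\langle\psi,A_xB_y\psi\rangle)_{x,y=0}^n,
\end{equation*}
which is an affine reparametrization of the table of outcome probabilities.
Let $C_{qc}^n$ be the set of all correlations.
Let $C_{qa}^n\subseteq C_{qc}^n$ be the closure of the set of correlations of finite-dimensional tensor product strategies.
A \emph{Bell functional} is a linear functional of $\bm{C}$.

\begin{theorem}\label{thm:bell}
Let $n>n_0$, and let $W$ be a nonempty compact convex set of dimension less than $T_{n-n_0}$.
There is a Bell functional whose sets of maximizers over $C_{qa}^n$ and over $C_{qc}^n$ coincide and are affinely isomorphic to $W$.
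\end{theorem}

\begin{proof}
Put $m\coloneqq n-n_1-2\ge n-n_0$ and $d\coloneqq T_m$.
We may assume $W\subseteq\Delta^d$.
Index the coordinates by the pairs $2\le a\le b\le m+1$.
Let $\epsilon^{ab}\in\{\pm1\}^{m+2}$ equal $-1$ exactly at the positions $a,\dots,b$, and let $\epsilon^0$ be the all-ones vector.
The polynomials $f_{ab}(t)\coloneqq(t-a+\frac12)(t-b-\frac12)$ and $f_0\coloneqq1$ satisfy $f_k(i)\epsilon_i^k>0$ for all $i$ and $k$.
Thus $\epsilon^k$ is the only sign vector that maximizes $\sum_if_k(i)\epsilon_i$.
In particular, the vectors
\begin{equation*}
y^k\coloneqq\Bigl(\sum_{i=1}^{m+2}i^{l-1}\epsilon_i^k\Bigr)_{l=1}^5
\end{equation*}
are distinct.
Apply Proposition~\ref{prop:proj} to these vectors and $W$.

\emph{Step 1: the relations.}
Let $S_0\coloneqq1$.
Let $S_1,\dots,S_n$ be unknown self-adjoint unitaries, of which the first $n_1$ are written $2p_\alpha-1$ and the others $s_1,\dots,s_{m+2}$.
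Impose
\begin{equation}
\Sigma\quad\text{and}\quad\sum_{i=1}^{m+2}i^{l-1}s_i=Y_l\quad(l=1,\dots,5).\label{eq:bellrel}
\end{equation}
Consider a solution in a tracial algebra.
By \eqref{eq:Y}, $\sum_if_k(i)s_ie_k^\pm=\pm\sum_i|f_k(i)|e_k^\pm$, and hence
\begin{equation*}
\sum_i|f_k(i)|\,e_k^\pm(1\mp\epsilon_i^ks_i)e_k^\pm=0.
\end{equation*}
Each $1\mp\epsilon_i^ks_i$ is positive, so $s_ie_k^\pm=\pm\epsilon_i^ke_k^\pm$.
Therefore
\begin{equation}
s_i=\sum_k\epsilon_i^k(e_k^+-e_k^-).\label{eq:s}
\end{equation}
Conversely, \eqref{eq:s} extends every solution of $\Sigma$ to a solution of \eqref{eq:bellrel}.
It follows that the Gram matrix of $S_0,\dots,S_n$ is $\Lambda(w)$ for a fixed linear map $\Lambda$ and some $w\in W$, and that every $w\in W$ occurs in $\frR$.
Among the vectors $\epsilon^k$, only $\epsilon^{ab}$ changes sign both between positions $a-1,a$ and between positions $b,b+1$.
Hence
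\begin{equation*}
\tau\bigl((s_a-s_{a-1})(s_b-s_{b+1})\bigr)=\tfrac43w_{ab},
\end{equation*}
so $\Lambda$ is injective on $W$.

\emph{Step 2: the functional.}
The equations \eqref{eq:bellrel} are homogeneous linear relations among $S_0,\dots,S_n$.
Let $\bm{\Pi}$ be the orthogonal projection of $\R^{n+1}$ onto the orthogonal complement of their coefficient vectors.
For any strategy, the tuples $\xi\coloneqq(A_x\psi)_{x=0}^n$ and $\eta\coloneqq(B_y\psi)_{y=0}^n$ have norm $\sqrt{n+1}$.
As in the singular value bound of~\cite{EKB2013}, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{x,y=0}^n\Pi_{xy}C_{xy}=\langle\xi,(\bm{\Pi}\otimes1)\eta\rangle\le n+1,\label{eq:bell}
\end{equation}
with equality if and only if $\xi=\eta=(\bm{\Pi}\otimes1)\eta$.

Suppose that equality holds.
We use the standard argument for synchronous correlations~\cite{PSSTW2016}.
For every $h$ in the $C^*$-algebra generated by the $A_x$,
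\begin{equation*}
\langle\psi,hA_x\psi\rangle=\langle\psi,hB_x\psi\rangle=\langle B_x\psi,h\psi\rangle=\langle\psi,A_xh\psi\rangle.
\end{equation*}
Thus $\psi$ defines a tracial state, and the quotient by $\{h\mid h\psi=0\}$ is a tracial algebra.
The images of the $A_x$ satisfy \eqref{eq:bellrel}, because $\xi=(\bm{\Pi}\otimes1)\xi$.
Their Gram matrix is $\bm{C}$, so $\bm{C}\in\Lambda(W)$.

Conversely, let $\bm{C}=\Lambda(w)$ be the Gram matrix of a solution in $\frR$.
Then $\bm{\Pi}\bm{C}=\bm{C}$ and $\tr\bm{C}=n+1$, so the left-hand side of \eqref{eq:bell} equals $n+1$.
Let $h_x$ be the conditional expectation of $S_x$ onto a matrix subalgebra, and let $S'_x$ be its sign, with the sign of $0$ taken as $1$.
Since $\|h_x\|\le1$, we have $\|S'_x-h_x\|_2^2\le1-\|h_x\|_2^2$.
Hence $S'_x\to S_x$ in $\|\cdot\|_2$ as the subalgebra grows.
The maximally entangled state with $A_x=S'_x\otimes1$ and $B_y=1\otimes(S'_y)^\top$ has correlation $(\tau(S'_xS'_y))_{x,y}$.
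Therefore $\bm{C}\in C_{qa}^n$, and both sets of maximizers equal $\Lambda(W)$.
\end{proof}

\begin{remark}
The set $C_{qc}^n$ has dimension at most $n^2+2n$.
Hence the number $\sqrt{2d}+O(1)$ of measurements that Theorem~\ref{thm:bell} uses for a set of dimension $d$ is optimal up to a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Up to dimension $T_{n-n_0}$, the faces of $\calQ^n$ are subject to no restriction other than being pointed closed convex cones, and this ceases to be true above dimension $T_{n-1}+1$.
As a result, the worst-case singularity degree over $\calQ^n$ is $T_n-\Theta(n)$, which answers the question of~\cite{Nishijima2023} for this cone.
No error bound of a prescribed form holds over $\calQ^n$ once $n\ge n_0+2$.
The exposed faces of quantum correlation sets with binary outcomes are universal in the same sense.

The constant $n_0$ produced by the proof is large, and we have not tried to reduce it.
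The exposing matrices have arbitrary real entries, as they must, since there are uncountably many cones to represent.
We leave three questions open.
What is the least $n$ for which every pointed closed convex cone of dimension three is a face of $\calQ^n$?
Which cones occur as faces exposed by rational matrices?
Are the faces of the dual cone $(\calQ^n)^*$ universal as well?

\begin{thebibliography}{99}
\small
\bibitem{BLP2017} S.~Burgdorf, M.~Laurent, and T.~Piovesan. On the closure of the completely positive semidefinite cone and linear approximations to quantum colorings. \emph{Electron. J. Linear Algebra}, 32:15--40, 2017.
\bibitem{CKM2018} J.~W. Cooper, D.~Kr\'{a}l', and T.~L. Martins. Finitely forcible graph limits are universal. \emph{Adv. Math.}, 340:819--854, 2018.
\bibitem{DPP2019} K.~Dykema, V.~I. Paulsen, and J.~Prakash. Non-closure of the set of quantum correlations via graphs. \emph{Comm. Math. Phys.}, 365:1125--1142, 2019.
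\bibitem{EKB2013} M.~Epping, H.~Kampermann, and D.~Bru\ss. Designing Bell inequalities from a Tsirelson bound. \emph{Phys. Rev. Lett.}, 111:240404, 2013.
\bibitem{FMS2021} H.~Fu, C.~A. Miller, and W.~Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.
\bibitem{Gale1963} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proc. Sympos. Pure Math.~7, pages 225--232. AMS, 1963.
\bibitem{GJL2026} M.~Gao, Z.~Ji, and C.~Liu. Quantum behaviors are not semialgebraic. arXiv:2609.18865, 2026.
\bibitem{Goh2018} K.~T. Goh, J.~Kaniewski, E.~Wolfe, T.~V\'{e}rtesi, X.~Wu, Y.~Cai, Y.-C. Liang, and V.~Scarani. Geometry of the set of quantum correlations. \emph{Phys. Rev. A}, 97:022104, 2018.
\bibitem{Grzaslewicz1981} R.~Grz\k{a}\'{s}lewicz. A universal convex set in Euclidean space. \emph{Colloq. Math.}, 45:41--44, 1981.
\bibitem{KR1986} R.~V. Kadison and J.~R. Ringrose. \emph{Fundamentals of the Theory of Operator Algebras, Volume II}. Academic Press, 1986.
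\bibitem{Klee1960} V.~Klee. Polyhedral sections of convex bodies. \emph{Acta Math.}, 103:243--267, 1960.
\bibitem{KRS2002} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samo\u{\i}lenko. On sums of projections. \emph{Funct. Anal. Appl.}, 36:182--195, 2002.
\bibitem{LP2015} M.~Laurent and T.~Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \emph{SIAM J. Optim.}, 25:2461--2493, 2015.
\bibitem{Lourenco2021} B.~F. Louren\c{c}o. Amenable cones: error bounds without constraint qualifications. \emph{Math. Program.}, 186:1--48, 2021.
\bibitem{LMT2018} B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya. Facial reduction and partial polyhedrality. \emph{SIAM J. Optim.}, 28:2304--2326, 2018.
\bibitem{Nishijima2023} M.~Nishijima. On the longest chain of faces of the completely positive and copositive cones. arXiv:2305.13640, 2023.
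\bibitem{OS1999} V.~Ostrovskyi and Yu.~Samo\u{\i}lenko. \emph{Introduction to the Theory of Representations of Finitely Presented $*$-Algebras.~I}. Harwood Academic Publishers, 1999.
\bibitem{PSSTW2016} V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov, and A.~Winter. Estimating quantum chromatic numbers. \emph{J. Funct. Anal.}, 270:2188--2222, 2016.
\bibitem{SS1994} H.~T. Siegelmann and E.~D. Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.}, 131:331--360, 1994.
\bibitem{SV2017} J.~Sikora and A.~Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math. Program.}, 162:431--463, 2017.
\bibitem{Slofstra2019} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi}, 7:e1, 2019.
\bibitem{Sturm2000} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10:1228--1248, 2000.
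\bibitem{Tsirelson1993} B.~S. Tsirelson. Some results and problems on quantum Bell-type inequalities. \emph{Hadronic J. Suppl.}, 8:329--345, 1993.
\end{thebibliography}

\end{document}
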